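# Resonance in the Kushner–Stratonovich Monte Carlo Filter: When Better Measurements Give Worse Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Kushner–Stratonovich (KS) Monte Carlo filter corrects its particles by iterated additive updates. We ask whether its estimates improve as the measurement noise decreases, and answer this for a scalar linear sensor in the limit of large ensembles and small time steps. The answer is governed by a weakly damped resonance of the filter. If the process noise reaches the sensor through $r$ integrations, the mean-square error at low noise exceeds the optimal one by a factor asymptotic to $(8/\pi^2)(2r/\pi^2)^{2r}$. This holds for every annealing schedule, for linear and for triangular nonlinear dynamics. For spectra decaying like $\exp(-e^{c\sqrt{\log\omega}})$, the error vanishes with the noise if $c\le\sqrt{\log4}$ and tends to infinity otherwise. It also tends to infinity for heat conduction in a rod. The same resonance can prevent the standard square-root ensemble Kalman–Bucy filter from forgetting its initial law on a stable, controllable and observable model.

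## 1. Introduction

A stochastic filter estimates a hidden process $X_t\in\mathbb R^n$ from noisy observations. We consider

$$dX_t=b(X_t,t)\,dt+f\,dB_t,\tag{1.1}$$

$$dY_t=hX_t\,dt+dW_t,\qquad h=\sigma^{-1}H.\tag{1.2}$$

Here $b$ is globally Lipschitz, $f$ is a constant matrix, $H$ is a row vector, and $B,W$ are independent standard Brownian motions. The number $\sigma>0$ is the measurement noise intensity. The optimal estimate $\pi_t(\phi)=E(\phi(X_t)\mid\mathcal F^Y_t)$ solves the KS equation.

Sarkar, Chowdhury, Venugopal, Vasu and Roy [1] approximate this estimate without weights. Each particle is moved by the ensemble gain times its own mismatch with the data, and the move is repeated with annealed multipliers. They report good performance down to very low measurement noise. Their a-priori bound assumes a bounded observation function and does not describe the limit $\sigma\to0$. The version with one update reappears in [2] as the neural particle filter, again with nearly optimal numerical results.

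An update with unperturbed data is known to underestimate the covariance [3]. Square-root and feedback particle filters avoid this by applying half the gain to the deviations from the ensemble mean [4–6]. For a fully observed variant, accuracy at low noise is proved in [7]. Taghvaei and Mehta [8] prove that the mean-field square-root filter forgets its initial law, and [9] compares the stability of several formulations. Hoffmann, Park and Stuart [10] prove forgetting for the filter with perturbed observations. Both [8] and [10] assume $ff^T>0$, which excludes every differentiable output.

We determine how the error of the KS filter depends on the smoothness of the output. For a linear model, the filter runs at exactly half the Kalman gain of a modified problem. This is the endpoint of the classical gain margin [11, 12], where the margin theorem gives no bound on the error. We compute the error at this endpoint and find its sharp asymptotics. The tools are classical: Kalman's return-difference identity [11], the Yovits–Jackson formula [13], Bode's phase integral [14] and the Butterworth pole pattern [15]. To our knowledge, the resonance law, the resulting loss factor and the smoothness threshold are new.

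Section 2 identifies the limit of the algorithm and states the results. Section 3 gives examples, and Section 4 concludes. The proofs are in Appendix I.

## 2. Methodology

*Iterated updates*

In one step of the pseudo-code of [1], each of $N$ particles is first advanced by an Euler–Maruyama step of (1.1), giving $\hat X^{(j)}_0$. It is then updated by

$$\hat X^{(j)}_{k+1}=\hat X^{(j)}_{a(k)}+(1+\beta_k)\,G_k\big(\Delta Y-h\hat X^{(j)}_k\Delta t\big),\qquad k=0,\dots,\kappa-1.\tag{2.1}$$

The gain $G_k$ is the empirical covariance of $\hat X_k$ with $h\hat X_k$. The schedule consists of numbers $\beta_k\ge0$ and anchors $a(k)\in\{0,1,k\}$, with $\beta_0=a(0)=0$. Put

$$\Gamma_0=0,\qquad \Gamma_{k+1}=\Gamma_{a(k)}+1+\beta_k,\qquad\Gamma=\Gamma_\kappa\ge1.$$

*Proposition 1:* Let the initial particles be i.i.d., square integrable and independent of $(X,Y)$. As $N\to\infty$ and then $\Delta t\to0$, the ensemble mean at time $t$ converges in probability to $m_t$. Here $m_t$ and $P_t$ are the mean and covariance, given $Y$, of the unique solution of

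$$d\bar X_t=b(\bar X_t,t)\,dt+f\,d\bar B_t+K_t\,(dY_t-h\bar X_t\,dt),\qquad K_t=\Gamma P_th^T,\tag{2.2}$$

where $\bar B$ is an independent Brownian motion.

The schedule thus acts only through $\Gamma$. From now on we study (2.2), allowing any fixed $\Gamma>0$. We compare

$$\mathcal E_t=E|Hm_t-HX_t|^2,\qquad \mathcal E_t^*=E|\pi_t(Hx)-HX_t|^2 .$$

The difference $\mathcal E_t-\mathcal E^*_t$ is the mean-square distance between the filter and the optimal estimate. By Fatou's lemma, $\mathcal E_t$ is also an asymptotic lower bound for the error of the algorithm itself.

*Linear models*

By a linear model we mean that $b=Ax$, $X_0$ is Gaussian, $(A,f)$ is controllable, $(A,H)$ is observable, and no eigenvalue of $A$ has positive real part. The model is stable if $A$ is Hurwitz. Its output spectrum is $S(\omega)=|H(i\omega-A)^{-1}f|^2$. For $\operatorname{Re}s>0$ define

$$\ell=\log\Big(1+\frac{2\Gamma S}{\sigma^2}\Big),\qquad J=\frac1{2\pi}\int_{\mathbb R}\ell,\qquad \Lambda(s)=\frac1{2\pi}\int_{\mathbb R}\frac{\ell(u)\,du}{s-iu},\qquad T=\tanh\frac\Lambda2 .\tag{2.3}$$

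Using boundary values, write $\|T\|^2=\frac1{2\pi}\int_{\mathbb R}|T(i\omega)|^2d\omega$. The optimal error tends to $\mathcal E^*=\frac{\sigma^2}{2\pi}\int_{\mathbb R}\log(1+S/\sigma^2)$, by [13].

***Theorem 1:*** For a linear model,

$$\lim_{t\to\infty}\mathcal E_t=\mathcal E:=\sigma^2\Big(\frac J{2\Gamma}+\|T\|^2\Big).\tag{2.4}$$

If $\mathcal E=\infty$, then $\mathcal E_t$ grows linearly in $t$. Among stable models this occurs in dimension $n=4$, and never for $n\le3$.

The first term of (2.4) is the ensemble variance of the output. It is at most $\mathcal E^*$ for every schedule, so the ensemble spread gives no warning when the second term is large.

*Outputs of finite smoothness*

Let $Q_r$ be the Butterworth polynomial, that is, the monic Hurwitz polynomial with $|Q_r(i\omega)|^2=1+\omega^{2r}$. Define

$$T_r(s)=\frac{Q_r(s)-s^r}{Q_r(s)+s^r},\qquad \tau_r=\sin\Big(\frac\pi{2r}\Big)\|T_r\|^2,\qquad \rho_r(\Gamma)=(2\Gamma)^{1/(2r)}\Big(\frac1{2\Gamma}+\tau_r\Big).$$

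Consider also the nonlinear systems, with Lipschitz functions $g^i$ and output $Hx=x^1$,

$$dX^i=\big(X^{i+1}+g^i(X^1,\dots,X^i,t)\big)dt\quad(i<r),\qquad dX^r=g^r(X,t)\,dt+dB.\tag{2.5}$$

***Theorem 2:***

(a) For (2.5), start the signal and the filter at the same deterministic point. Then $\mathcal E_t/\mathcal E^*_t\to\rho_r(\Gamma)$ as $\sigma\to0$, for every $t>0$.

(b) For a stable linear model with $S>0$ and $S(\omega)\sim c\,\omega^{-2r}$ at infinity, $\mathcal E/\mathcal E^*\to\rho_r(\Gamma)$ as $\sigma\to0$.

(c) As $r\to\infty$,

$$\rho_r(\Gamma)\sim\tau_r\sim\frac8{\pi^2}\Big(\frac{2r}{\pi^2}\Big)^{2r},\qquad \inf_{\Gamma>0}\rho_r(\Gamma)\sim\frac8{\pi^2}\Big(\frac{2r}{\pi^2}\Big)^{2r-1}.$$

(d) Suppose a linear model has $S$ nonincreasing and $\omega^{2r}S$ nondecreasing on $(0,\infty)$. Then $\mathcal E/\mathcal E^*\le C\,\Gamma\,(2r/\pi^2)^{2r}$ for all $\sigma>0$ and $\Gamma\ge1$, with an absolute constant $C$.

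For fixed $\Gamma\ge1$, the low-noise loss is therefore the worst possible in the class (d), up to a constant.

*Outputs of infinite smoothness*

Call $S$ a smooth spectrum if it is even, positive, $C^2$ and nonincreasing on $(0,\infty)$, and if $p=-\omega S'/S$ is eventually nondecreasing, tends to infinity and satisfies $\omega p'=O(p)$. Such spectra belong to infinite-dimensional models. We define $\mathcal E$ for them by (2.3)–(2.4), which the next statement justifies.

*Proposition 2:* For a smooth spectrum $S$, there are stable linear models whose spectra satisfy $\|S_j-S\|_1+\|S_j'-S'\|_\infty\to0$. Along every such sequence, $\mathcal E(S_j)\to\mathcal E(S)<\infty$.

***Theorem 3:*** Let $S$ be a smooth spectrum. As $\sigma\to0$, the largest solution $\omega_*$ of $\operatorname{Im}\Lambda(i\omega)=-\pi$ satisfies $\omega_*\sim J/\pi$, and

$$\mathcal E\sim\frac{4\sigma^4\omega_*}{\pi\Gamma S(\omega_*)},\qquad\text{whereas}\qquad\mathcal E^*=\sigma^{2+o(1)}.\tag{2.6}$$

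In particular:

(a) If $S(\omega)=\exp(-e^{c\sqrt{\log\omega}})$ for large $\omega$, with $c>0$, then $\mathcal E=\sigma^{4-2\exp(c^2/2)+o(1)}$. Moreover $\mathcal E\to0$ if $c\le\sqrt{\log4}$, and $\mathcal E\to\infty$ otherwise.

(b) If $p(\omega)\sim c\,\omega^\alpha$ with $c,\alpha>0$, then

$$\log\mathcal E\sim\Big(\frac{\alpha}{(1+\alpha)\pi^2}\Big)^{\alpha}\big(\log\sigma^{-2}\big)^{1+\alpha}.$$

The mechanism is as follows. Above the band where the signal exceeds the noise, $T(s)$ is close to $\tanh(J/(2s))$, which has a pole at frequency $J/\pi$. Only the signal power at that frequency damps the pole. A better sensor increases $J$ and pushes the pole further into the tail of the spectrum.

*The square-root filter*

The mean-field square-root filter [5, 6] replaces the last term of (2.2) by $P_th^T(dY_t-\frac12h(\bar X_t+m_t)dt)$. For a linear model its mean obeys the Kalman equation. Its deviation $Z_t=\bar X_t-m_t$, however, obeys the same equation as in (2.2) with $\Gamma=\frac12$. Let $P$ be the limiting covariance.

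*Corollary 1:*

(a) For stable linear models with $n\le3$, the law of $Z_t$ converges to $\mathcal N(0,P)$ from every square-integrable initial law. This fails for a stable linear model with $n=4$.

(b) For (2.5) with $g=0$ and $\sigma=1$, the limiting drift matrix of $Z$ has an eigenvalue with real part asymptotic to $-\frac1{2\pi}(2r/\pi^2)^{1-2r}$ as $r\to\infty$.

For comparison, the Kalman filter in (b) has decay rate $\sin(\pi/(2r))$. Part (a) shows that the hypothesis $ff^T>0$ in [8, Proposition 3] cannot be replaced by controllability.

## 3. Numerical Illustrations

The following values were obtained by evaluating $\|T_r\|^2$ with the recursion of [16, Chapter 5]. No simulation is involved.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| $\tau_r$ | 1/4 | 1/2 | 3/4 | 1.354 | 4.177 | 25.81 | $2.05\times10^6$ |
| $\rho_r(1)$ | 1.06 | 1.19 | 1.40 | 2.02 | 5.01 | 27.9 | $2.1\times10^6$ |
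| $\rho_r(10)$ | 1.34 | 1.16 | 1.32 | 2.04 | 5.70 | 33.2 | $2.4\times10^6$ |
| $\inf_\Gamma\rho_r$ | 1 | 1.04 | 1.23 | 1.90 | 5.01 | 26.2 | $1.2\times10^6$ |

### 3.1 Example 1: An Oscillator and a Five-Story Frame

A randomly forced oscillator with a Lipschitz restoring force and measured displacement has $r=2$. For $1\le\Gamma\le10$, its excess error at low noise is below 19%. This is consistent with the good performance reported in [1].

Now take the linear part of the shear frame of [1], with known, generic story stiffnesses $k_j>0$ and dampings $c_j>0$. Apply the random force to the first floor and measure only the roof displacement. The transfer function has numerator $\prod_{j=2}^5(c_js+k_j)$ and a denominator of degree 10. Thus $r=6$, and the loss factor exceeds 26 for every $\Gamma$.

If the dampers instead join each floor to the ground, the frame has the form (2.5) with $r=10$, after scaling the coordinates. The loss factor then exceeds one million.

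### 3.2 Example 2: An Exact Resonance

Take a minimal realization of $H(s-A)^{-1}f=(s^2+16)/a(s)$, and let $2\Gamma/\sigma^2=2400$. Put

$$a=s^4+s^3+11s^2+7s+16,\qquad d=s^4+11s^3+71s^2+185s+784 .$$

Both polynomials are Hurwitz, and

$$|d(i\omega)|^2-|a(i\omega)|^2=2400(\omega^2-16)^2.$$

Hence $e^\Lambda=d/a$, which gives

$$T(s)=\frac{d-a}{d+a}=\frac s{s^2+16}+\frac{4s+24}{s^2+6s+25}.$$

By (A5) below, $\mathcal E_t=\sigma^2t/2+O(1)$, although the signal has bounded variance.

### 3.3 Example 3: Heat Conduction

Drive the temperature at one end of a unit rod by white noise, and measure it at the other, insulated end. The transfer function is $1/\cosh\sqrt s$, so

$$S(\omega)=\prod_{k\ge1}\big(1+\omega^2/\lambda_k^2\big)^{-1},\qquad\lambda_k=(k-\tfrac12)^2\pi^2 .$$

Here $p=\sum_k2\omega^2/(\lambda_k^2+\omega^2)\sim\sqrt{\omega/2}$ and $0\le\omega p'\le2p$. The partial products serve as the approximations in Proposition 2. Theorem 3(b) gives

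$$\log\mathcal E\sim\frac{(\log\sigma^{-2})^{3/2}}{\sqrt3\,\pi}.$$

The error in the measured temperature itself grows faster than every power of $1/\sigma$.

## 4. Conclusions

For a scalar linear sensor, the low-noise accuracy of the KS filter is set by the smoothness of the output. The loss is modest for small $r$ and superexponential in $r$. Beyond an explicit smoothness threshold, the error diverges as the sensor improves. No annealing schedule removes the effect.

The results concern the limit $N\to\infty$, $\Delta t\to0$. We have not determined how large an ensemble or how small a step is needed to approach this limit, and several coupled sensors are not treated.

## Appendix I

**Proof of Proposition 1**

Let $P$ be the empirical covariance of the predicted ensemble. Induction in (2.1) gives $\hat X_k=\hat X_0+M_k(\Delta Y-h\hat X_0\Delta t)$, where $M_0=0$ and

$$M_{k+1}=M_{a(k)}+(1+\beta_k)(1-hM_k\Delta t)^2(I-M_kh\Delta t)Ph^T .$$

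So $M_\kappa$ is a polynomial in $(P,\Delta t)$, equal to $\Gamma Ph^T$ at $\Delta t=0$.

Fix $\Delta t$ and the observations. Define a mean-field recursion by replacing $P$ with the covariance of the predicted law. As in [17], run $N$ independent copies of it on the initial points and noises of the algorithm. The average squared distance between the two ensembles tends to zero almost surely, by induction over time steps. Indeed, the prediction is Lipschitz, the strong law gives convergence of the covariances, and the update is affine with convergent coefficients.

Next regard $\bar X_t-f\bar B_t$ as an element of the Hilbert space of square-integrable functions of $(\bar X_0,\bar B)$. Then (2.2) is an SDE in that space, driven by $Y$. On bounded sets its coefficients are Lipschitz in the state and $\frac12$-Hölder in time, so it has a unique local solution. The term $K_t\,dY_t$ cancels from $\bar X_t-m_t$, and therefore

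$$\dot P_t=\operatorname{Cov}(b,\bar X_t)+\operatorname{Cov}(\bar X_t,b)+ff^T-2\Gamma P_th^ThP_t ,\tag{A1}$$

with covariances taken given $Y$. Thus $\frac d{dt}\operatorname{tr}P_t\le C(1+\operatorname{tr}P_t)$. The gain is bounded on bounded intervals, and there is no explosion.

The mean-field recursion is the Euler scheme for this SDE, with coefficients perturbed by $O(\sqrt{\Delta t})$ on bounded sets. Stop when the scheme, the solution or $X$ leaves a large ball. Doob's and Gronwall's inequalities give mean-square convergence up to that time. Enlarging the ball gives convergence in probability. □

**Proof of Theorem 1**

Now (A1) is the Kalman–Bucy Riccati equation for the sensor $\sqrt{2\Gamma}\,h$. Under controllability and observability, its solution converges exponentially to some $P>0$, and $A-2Kh$ is Hurwitz for $K=\Gamma Ph^T$ [15]. With $A_c=A-Kh$, the stationary equation reads, as in [8],

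$$A_cP+PA_c^T+ff^T=0.\tag{A2}$$

In particular, $e^{tA_c}$ is bounded for $t\ge0$. Put

$$D(s)=1+2h(s-A)^{-1}K=\frac{\det(s-A+2Kh)}{\det(s-A)} .$$

Multiply (A2) on the left by $h(i\omega-A)^{-1}$ and on the right by its adjoint. This gives the return-difference identity $|D(i\omega)|^2=e^{\ell(\omega)}$.

The function $D$ has no zero or pole in the open right half-plane, and $D(\infty)=1$. Poisson's formula, applied to its linear factors, therefore gives $D=e^\Lambda$. Expansion at infinity gives $2hK=J$. Consequently

$$HPH^T=\frac{\sigma^2J}{2\Gamma},\qquad h(s-A_c)^{-1}K=\frac{D-1}{D+1}=T,\qquad 1+T=\frac{\det(s-A+2Kh)}{\det(s-A_c)}.\tag{A3}$$

The last numerator is Hurwitz. So $A_c$ is Hurwitz exactly when $T$ has no imaginary pole.

The error $e=m-X$ solves $de=(A-K_th)e\,dt-f\,dB+K_t\,dW$. Let $\Phi_{t,u}$ be the transition matrix of $A-K_th$. Subtracting (A1) from the equation for $E\,ee^T$ gives

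$$E\,e_te_t^T=P_t+\Phi_{t,0}(E\,e_0e_0^T-P_0)\Phi_{t,0}^T+\int_0^t\Phi_{t,u}K_uK_u^T\Phi_{t,u}^T\,du .\tag{A4}$$

If $A_c$ is Hurwitz, (2.4) follows from (A3), (A4) and Parseval's identity.

Otherwise $T$ has an imaginary pole, and $\|T\|=\infty$. Since $e^{tA_c}$ is bounded and $K_t-K$ decays exponentially, Gronwall's inequality gives $|\Phi_{t,u}-e^{(t-u)A_c}|\le Ce^{-cu}$ for all $t\ge u$. Hence

$$\mathcal E_t=\sigma^2\int_0^t(he^{uA_c}K)^2du+O(1).\tag{A5}$$

The function $he^{uA_c}K$ is a nonzero trigonometric sum plus exponentially decaying terms, so the growth is linear. Example 2 realizes this with $n=4$.

Finally, let $A$ be Hurwitz with $n\le3$, and suppose $T$ has an imaginary pole. The pole is not at zero, because $D(0)>0$. In the right half-plane $\operatorname{Re}\Lambda>0$, and hence $\operatorname{Re}T>0$. So imaginary poles are simple with positive residues. On the axis, $\operatorname{Re}T>0$ wherever $S>0$. These facts force $n=3$ and

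$$T(s)=\frac{ks}{s^2+w}+\frac l{s+\alpha},\qquad k,w,l,\alpha>0.$$

Since $1-T=\det(s-A)/\det(s-A_c)$, we obtain

$$\det(s-A)=s^3+(\alpha-k-l)s^2+(w-k\alpha)s+(\alpha-l)w .$$

The Routh–Hurwitz criterion requires positive coefficients and $(\alpha-k-l)(w-k\alpha)>(\alpha-l)w$. This is impossible. □

*The resonance estimate*

Let $\ell$ be any even, positive, integrable function that is nonincreasing and $C^2$ on $(0,\infty)$. Define $J,\Lambda,T$ by (2.3). For $\omega>0$ we have $\Lambda(i\omega)=\ell(\omega)/2-i\varphi(\omega)$, where

$$\varphi(\omega)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\ell(u)\,du}{\omega-u}=\frac1\pi\int_0^\infty\frac{\ell(\omega v)-\ell(\omega)}{1-v^2}\,dv .\tag{A6}$$

On the axis,

$$R:=\operatorname{Re}T=\frac{\sinh(\ell/2)}{\cosh(\ell/2)+\cos\varphi},\qquad|T|^2=\frac{\cosh(\ell/2)-\cos\varphi}{\cosh(\ell/2)+\cos\varphi}.\tag{A7}$$

We shall use

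$$|T|\le\coth(\ell/4),\qquad|T|^2\le R\coth(\ell/4),\qquad\int_{\mathbb R}R\le\frac{\pi J}2 .\tag{A8}$$

The first two bounds follow from (A7). For the third, the positive harmonic function $\operatorname{Re}T$ dominates the Poisson integral of $R$, while $xT(x)\to J/2$ as $x\to+\infty$.

Splitting the integral at $|u-\omega|=1$ also gives

$$\Big|\mathrm{p.v.}\!\int_{\mathbb R}\frac{\psi(u)\,du}{\omega-u}\Big|\le2\|\psi'\|_\infty+\|\psi\|_1 .\tag{A9}$$

Replacing $\ell(\omega)$ by $\ell(\Omega\omega)$ replaces $T(s)$ by $T(\Omega s)$, and divides both $J$ and $\|T\|^2$ by $\Omega$. We may thus normalize $J=\pi$.

*Lemma 1:* Consider a sequence of such functions $\ell$, with $J=\pi$, such that

1. $\int_\eta^\infty\ell\to0$ for every $\eta>0$;
2. $\ell'$ and $\ell''$ tend to zero uniformly on $[\frac14,\infty)$;
3. $\ell(\frac34)/\ell(\frac12)\to0$.

Eventually $\varphi=\pi$ has exactly one root $\omega_*\ge\frac12$, and

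$$|\omega_*-1|\le C\theta,\qquad\theta:=\int_0^{1/3}u^2\ell(u)\,du+\int_{1/8}^\infty\ell+\sup_{u\ge1/4}|\ell'(u)|\to0 .$$

With $\ell_*=\ell(\omega_*)$, we have $\|T\|^2\sim8/(\pi\ell_*)$ and $\sup_\omega|T(i\omega)|\le C/\ell_*$.

*Proof:* Conditions 1 and 2 give $\theta\to0$. Take an even smooth cutoff $0\le\chi\le1$, equal to 1 on $[-\frac14,\frac14]$ and supported in $[-\frac13,\frac13]$. Put $\psi=(1-\chi)\ell$.

Monotonicity gives $\ell(\frac14)\le8\theta$. Hence $\|\psi\|_1$, $\|\psi\|_\infty$, $\|\psi'\|_1$ and $\|\psi'\|_\infty$ are $O(\theta)$, and $\|\psi''\|_\infty\to0$. By (A9), $\psi$ contributes $O(\theta)$ to $\varphi$ and $o(1)$ to $\varphi'$.

The contribution of $\chi\ell$ to $\varphi$ is $\frac1{2\pi}\int\chi(u)\ell(u)\,\omega(\omega^2-u^2)^{-1}du$. Expanding in $u^2$, we obtain, uniformly for $\omega\ge\frac12$,

$$\varphi(\omega)=\frac\pi\omega+O(\theta),\qquad\varphi'(\omega)=-\frac\pi{\omega^2}+o(1).\tag{A10}$$

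This proves the claims about $\omega_*$. We now split $\pi\|T\|^2=\int_0^\infty|T(i\omega)|^2d\omega$ into three ranges.

On $(0,\frac12]$, (A8) bounds both $\sup|T|$ and the integral by $C/\ell(\frac12)$. This is $o(1/\ell_*)$ by condition 3.

On $[2,\infty)$ we eventually have $|\Lambda|\le2$, so $|T|\le C|\Lambda|$. The part of $\Lambda$ coming from $\chi\ell$ is $O(1/\omega)$. The part coming from $\psi$ has $L^2$ norm at most $C\|\psi\|_2$. This range therefore contributes $O(1)$.

On $[\frac12,2]$, (A10) gives $1+\cos\varphi\ge c(\omega-\omega_*)^2$. Also $\cosh(\ell/2)-1\ge\ell^2/8$ and $|\ell-\ell_*|\le o(1)|\omega-\omega_*|$. So (A7) gives

$$|T(i\omega)|^2\le\frac C{\ell_*^2+(\omega-\omega_*)^2}.$$

Substitute $\omega=\omega_*+\ell_*x$. For fixed $x$, (A7) and (A10) give $\ell_*^2|T|^2\to16/(1+4\pi^2x^2)$, whose integral over $\mathbb R$ is 8. By dominated convergence, this range contributes $(8+o(1))/\ell_*$. □

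**Proof of Theorem 2**

Let $\ell_r=\log(1+\omega^{-2r})$. For this function, $e^\Lambda=Q_r(s)/s^r$, $T=T_r$ and $J=J_r:=1/\sin(\pi/(2r))$. The chain (2.5) with $g=0$ and $\sigma=1$ has $S=\omega^{-2r}$. Theorem 1 and scaling give, for this chain,

$$\mathcal E^*=J_r,\qquad\mathcal E=\rho_r(\Gamma)J_r .\tag{A11}$$

Its matrix $A_c$ is Hurwitz, because $|Q_r(i\omega)|>|\omega|^r$ excludes imaginary poles of $T_r$.

*Part (a).* Put $\varepsilon=\sigma^{1/r}$. Use the time $u=t/\varepsilon$, multiply $X^i$ by $\varepsilon^{-(r-i+1/2)}$, and multiply $Y$ by $\varepsilon^{-1/2}$. Equations (1.2), (2.2) and (2.5) keep their form, now with $\sigma=1$. Since $g$ is triangular, the new nonlinearity has Lipschitz constant $O(\varepsilon)$ in the state. Both errors are multiplied by the same factor. It suffices to show that, at $u=t/\varepsilon$, they converge to the values in (A11).

A superscript 0 will refer to the chain with $g=0$. By Cauchy–Schwarz, (A1) is its Riccati equation plus a term bounded pathwise by $C\varepsilon|P_u|$. The solution $P^0_u$ converges to an equilibrium that is exponentially stable, since $A-2Kh$ is Hurwitz. Use Gronwall's inequality on a fixed initial interval, and a local quadratic Lyapunov function afterwards. This gives $\sup_u|P_u-P^0_u|\le C\varepsilon$ for small $\varepsilon$, with $C$ deterministic.

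The nonlinearity enters the equation for $e$ through a term bounded by $C\varepsilon(|e|+\sqrt{\operatorname{tr}P_u})$. Therefore

$$d(e-e^0)=(A-K_u^0h)(e-e^0)\,du+O(\varepsilon)(1+|e|)\,du+O(\varepsilon)\,dW .$$

The transition matrix of $A-K^0_uh$ decays exponentially, uniformly in the starting time. Variation of constants gives

$$\sup\|e-e^0\|_{L^2}\le C\varepsilon\big(1+\sup\|e\|_{L^2}\big)$$

on every interval $[0,u]$, with the same $C$. Since $e^0$ is bounded in $L^2$, we get $\sup_u\|e_u-e_u^0\|_{L^2}=O(\varepsilon)$. The filter error thus tends to $\rho_r(\Gamma)J_r$.

The same estimate applies to the observer $d\hat x=b(\hat x,u)du+K^*(dY-h\hat x\,du)$, where $K^*$ is the stationary Kalman gain of the chain. So the optimal error has upper limit at most $J_r$.

For the lower limit, fix $\lambda>0$ and reveal the whole past up to time $u-\lambda$. This can only decrease the optimal error. Condition on that past, and let $\zeta$ be the signal minus its noise-free continuation. On the remaining window, $\zeta$ is within $C_\lambda\varepsilon$ in $L^2$ of the chain $\zeta^0$ started at zero, uniformly in the past.

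The data on the window are equivalent to $Y'=\int h\zeta+W$. Put $Y^0=\int h\zeta^0+W$. Given $B$, the relative entropy between the laws of $Y'$ and $Y^0$ is $\frac12\int|h(\zeta-\zeta^0)|^2$. By Pinsker's inequality, the laws of $(\zeta^0,Y')$ and $(\zeta^0,Y^0)$ are within $C_\lambda\varepsilon$ in total variation.

Clip the final value of $h\zeta^0$ at $\pm M$. Its minimal mean-square errors from $Y'$ and from $Y^0$ then differ by at most $C_\lambda M^2\varepsilon$. The square root of the minimal error is 1-Lipschitz in the target for the $L^2$ norm. Let $\varepsilon\to0$ and then $M\to\infty$. The lower limit of the optimal error is thus at least the Kalman error of the chain at time $\lambda$, which tends to $J_r$ as $\lambda\to\infty$.

*Part (b).* Put $\Omega=(2\Gamma c/\sigma^2)^{1/(2r)}$. Then $\Omega^{-n}\det(\Omega s-A)\to s^n$. The monic Hurwitz polynomials $q(s)=\Omega^{-n}\det(\Omega s-A+2Kh)$ satisfy $|q(ix)|^2\to x^{2n}(1+x^{-2r})$ for $x\neq0$. Continuity of roots gives $q\to s^{n-r}Q_r$.

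It follows that $J/\Omega\to J_r$, and that $xT(i\Omega x)\to xT_r(ix)$ uniformly on $|x|\ge\eta$, for each $\eta>0$. On $|x|\le1$, the bound $S\ge c'(1+\omega^2)^{-r}$ and (A8) keep $T(i\Omega x)$ bounded. Thus $\|T\|^2/\Omega\to\|T_r\|^2$. The limit for $J$ with $\Gamma=\frac12$ gives the asymptotics of $\mathcal E^*$, and (b) follows.

*Part (c).* Take $\ell(\omega)=\ell_r(\omega/\delta)$ with $\delta=\pi\sin(\pi/(2r))$, so that $J=\pi$. Since $\delta\to0$, the three conditions of Lemma 1 hold as $r\to\infty$. Moreover

$$\int_0^\infty u^2\ell(u)\,du=\frac{\pi\delta^3}{3\sin(3\pi/(2r))}=O(r^{-2}),$$

and the other terms of $\theta$ are $O(r(8\delta)^{2r})$. Hence $\omega_*=1+O(r^{-2})$, and $\ell_*\sim\delta^{2r}\sim(\pi^2/(2r))^{2r}$. Lemma 1 gives $\tau_r\sim8/(\pi^2\ell_*)$, as claimed.

The minimum of $\rho_r$ is attained at $2\Gamma=(2r-1)/\tau_r$. It equals $\frac{2r}{2r-1}(2r-1)^{1/(2r)}\tau_r^{1-1/(2r)}$, which gives the second formula.

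*Part (d).* Let $\varphi_r,R_r$ correspond to $\ell_r$. Given $\omega>0$, choose $x$ with $\ell_r(x)=\ell(\omega)$. The hypothesis gives $\ell(\omega v)\le\ell_r(xv)$ for $v<1$, and the reverse inequality for $v>1$. By (A6), $0\le\varphi(\omega)\le\varphi_r(x)$.

If $\varphi_r(x)\le\pi$, then (A7) gives $R(\omega)\le R_r(x)$. Otherwise, since $\varphi_r$ vanishes at infinity, some $x'>x$ has $\varphi_r(x')=\pi$. Then $R(\omega)\le\coth(\ell_r(x')/4)=R_r(x')$. In both cases,

$$\sup R\le\sup R_r\le C(2r/\pi^2)^{2r}.$$

The last bound follows from Lemma 1 for large $r$, and from the boundedness of $T_r$ for the finitely many other values.

Here $T$ is rational and strictly proper, with no pole in the closed right half-plane. Hence $\int T(i\omega)^2d\omega=0$. With (A8), this gives $\|T\|^2=\frac1\pi\int_{\mathbb R}R^2\le\frac J2\sup R$. Concavity of the logarithm gives $\sigma^2J\le2\Gamma\mathcal E^*$. Therefore $\mathcal E/\mathcal E^*\le1+\Gamma\sup R$, which proves (d). □

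**Proof of Proposition 2**

Both $S$ and $S'$ decay faster than any power. So $S$ is approximated in the stated norm by smooth even cutoffs $\tilde S$ of it. The function $(1+\omega^2)\tilde S$ is $C^1$ in the angle $2\arctan\omega$. Its Fejér means are even and positive, and converge in $C^1$. Dividing them by $1+\omega^2$ gives positive rational spectra, which have stable minimal realizations.

Along any approximating sequence, $\ell_j\to\ell$ in $L^1$, in $L^2$ and uniformly, and $\ell_j'\to\ell'$ uniformly. By (A9) and the $L^2$ boundedness of the Hilbert transform, $\Lambda_j\to\Lambda$ on the axis, uniformly and in $L^2$.

Thus $\Lambda(i\omega)$ is continuous, vanishes at infinity and has positive real part. Its range stays a positive distance from the poles of $\tanh(z/2)$. Hence $T_j\to T$ in $L^2$, and also $J_j\to J$. □

**Proof of Theorem 3**

Put $V=-\log S$ and $L=\log(2\Gamma/\sigma^2)$, and define $\omega_b$ by $V(\omega_b)=L$. Then $\ell=\log(1+e^{L-V})$. For large $\omega$ we have $p(\omega)\ge2$ and $p(\omega/2)\ge c_0p(\omega)$, with $c_0>0$. In particular, $\ell\le(\omega_b/\omega)^2$ for $\omega\ge\omega_b$. Below $\omega_b$, we have $0\le\ell-(L-V)\le\log2$. Integration by parts now gives

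$$\pi J=\int_0^{\omega_b}p(u)\,du+O(\omega_b)\asymp\omega_b\,p(\omega_b).\tag{A12}$$

So $\Omega=J/\pi$ satisfies $\Omega/\omega_b\to\infty$.

We check the conditions of Lemma 1 for $\ell(\Omega\,\cdot)$. Condition 1 follows from $\int_{\omega_b}^\infty\ell\le\omega_b$. For $\omega\ge\Omega/4$ we have $V(\omega)-L\ge V(\omega)-V(\omega/2)\ge c_1p(\omega)$. Hence

$$|\omega\ell'|+|\omega^2\ell''|\le Cp^2e^{-c_1p}\to0$$

uniformly there, which is condition 2. Finally, $\ell(3\Omega/4)/\ell(\Omega/2)\le2(2/3)^{p(\Omega/2)}\to0$.

The lemma gives $\omega_*\sim\Omega$ and $\|T\|^2\sim8\omega_*/(\pi\ell(\omega_*))$. Since $\ell(\omega_*)\sim2\Gamma S(\omega_*)/\sigma^2\to0$, this term dominates (2.4). The formula for $\mathcal E$ follows.

Next, $\log\omega_b=o(L)$ because $p\to\infty$, and $p$ grows at most polynomially. So (A12) gives $J=e^{o(L)}$. Taking $\Gamma=\frac12$ yields the formula for $\mathcal E^*$.

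For the special cases, write (2.6) as

$$\log\mathcal E=V(\omega_*)-2L+\log\omega_*+O(1).\tag{A13}$$

In (a), put $u=\log\omega_b$. Then $L=e^{c\sqrt u}$ and $p(\omega_b)=cL/(2\sqrt u)$. By (A12),

$$\log\omega_*=(\sqrt u+c/2)^2-\tfrac12\log u+O(1).$$

Substitution in (A13) gives

$$\log\mathcal E=L\Big[e^{c^2/2}-2-\Big(\frac c4e^{c^2/2}+o(1)\Big)\frac{\log u}{\sqrt u}\Big].$$

This proves (a), including the case $c^2=\log4$, where the last term drives $\log\mathcal E$ to $-\infty$.

In (b), $V\sim c\,\omega^\alpha/\alpha$, and (A12) gives $\omega_*/\omega_b\sim\alpha L/((1+\alpha)\pi^2)$. The term $V(\omega_*)\sim L(\omega_*/\omega_b)^\alpha$ dominates (A13). □

**Proof of Corollary 1**

Take $\Gamma=\frac12$, so that $dZ=(A-K_th)Z\,dt+f\,d\bar B$. For stable models with $n\le3$, the proof of Theorem 1 shows that $A_c$ is Hurwitz. Then $Z_t$ is the sum of $\Phi_{t,0}Z_0\to0$ and a centred Gaussian vector whose covariance tends to $P$.

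In Example 2, choose $w\ne0$ with $w^*A_c=4iw^*$. Equation (A2) forces $w^*f=0$. Start from a bounded $Z_0$ with covariance $P$. Then $P_t=P$, and $|w^*Z_t|=|w^*Z_0|$ for all $t$. This excludes convergence to the nondegenerate law $\mathcal N(0,P)$.

For (b), use the normalization in the proof of Theorem 2(c). If $z_1,\dots,z_r$ are the zeros of $Q_r$, then

$$\Lambda(s)=\sum_k\log(1-\delta z_k/s)=\frac\pi s+O(1/r)\qquad\text{for }|s|\ge\tfrac12 .$$

By Hurwitz's theorem there are points $s_r\to i$ with $\Lambda(s_r)=-i\pi$, and these are poles of $T$. We have $\Lambda(i\omega_*)=\ell_*/2-i\pi$, and $\Lambda'\to\pi$ on the segment joining $i\omega_*$ to $s_r$. Hence $s_r-i\omega_*\sim-\ell_*/(2\pi)$. The eigenvalue $s_r/\delta$ of $A_c$ therefore has real part asymptotic to $-\delta^{2r-1}/(2\pi)$. □
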